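# A Sharp Approximation Threshold for Tie-Breaking in Robust Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity-based link prediction can be manipulated by an attacker who deletes observed links. Zhou, Michalak and Vorobeychik modeled the defense against such attacks as a Stackelberg game. They showed that, for nine local similarity metrics, it is NP-hard to compute the attacker's best response that most favors the analyst. We determine how well this response can be approximated. For all nine metrics, even when some best response lets the analyst classify every target pair correctly, it is NP-hard to find one with accuracy above $1/2+C/\sqrt{k_A}$, where $k_A$ is the attacker's budget. In the strong-attacker setting of that work, this is optimal up to the constant $C$: under the same promise, a deterministic polynomial-time algorithm attains $1/2+1/(60\sqrt{k_A})$. The algorithm covers seven of the metrics, and covers the other two under a degree condition that our hard instances satisfy. For Common Neighbors with the exponential loss and $m$ target pairs, we show that the best polynomial-time approximation ratio is $\exp(\Theta(\sqrt{k_A\log m}))$ unless P = NP.

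**Keywords:** Link prediction, adversarial robustness, Stackelberg games, hardness of approximation

## I. Introduction

An analyst who studies a social network rarely sees all of it. Link prediction fills the gaps, most simply by declaring two nodes linked when their observed neighborhoods are similar enough [2]. The observations, however, often come from the people under study. Members of a covert group can conceal one relationship by suppressing evidence of the contacts around it, and doing so also changes the analyst's conclusions about other pairs.

Zhou, Michalak and Vorobeychik [1] captured this situation in a Stackelberg game. The analyst protects a few queries. The attacker then deletes unprotected links to minimize the similarity of one pair. He usually has many optimal attacks, and a Strong Stackelberg Equilibrium (SSE) selects the one that is best for the analyst. The main theorem of [1] states that computing this response is NP-hard for nine local metrics. It leaves open whether the response can be approximated, and the algorithms of [1] instead rely on an independence assumption.

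We show that, in the worst case, an efficiently computed response serves the analyst hardly better than a coin toss. For each of the nine metrics, it is NP-hard to distinguish instances where some best response has accuracy $1$ from instances where no attack has accuracy above $1/2+O(1/\sqrt{k_A})$. The reduction is deterministic, and the gap carries over to the equilibrium value for every defense budget.

We then give a matching algorithm for the strong attackers of [1]. When a perfect response exists, it finds one with accuracy $1/2+\Omega(1/\sqrt{k_A})$. For Adamic-Adar and Resource Allocation, this guarantee requires the common neighbors of the attacked pair to have equal degrees. Without that condition we obtain accuracy $1/3$.

Finally, we consider the exponential loss used in the experiments of [1]. For Common Neighbors, we determine its optimal approximation ratio against strong attackers up to a constant in the exponent, with no promise on the optimum.

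## II. Related Work

Waniek et al. [3] and Zhou et al. [4] proved that hiding a set of links from local metrics is NP-hard. The reduction in [4] already shows that it is hard to decide whether all target similarities can be made zero. Dey and Medya [5] studied the parameterized complexity of such problems and the approximability of the deletion budget. Like their reduction from Set Cover, ours represents a subset as the common neighborhood of a hub and a target node.

The closest result is Theorem 1 of [1]. Its proof, given for Common Neighbors, is a reduction from MaxCut in which correctly classified pairs correspond to cut edges. Hardness results for cuts therefore transfer to it. Håstad's theorem [6] excludes accuracy ratios above $16/17$. Two recent preprints [7] lower this to the Goemans–Williamson constant $0.878\ldots$ and exclude every constant ratio for the number of errors. The accuracy bound cannot be lowered further on those instances [8], and a perfect response for them, if one exists, is found by 2-coloring. Our proofs do not use [6] or [7].

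Our reduction borrows several ideas. Splitting an equation into two inequalities is standard [9]. Guruswami and Raghavendra [10] combined it with sums of equations to obtain a gap of $1-\varepsilon$ versus $1/2+\varepsilon$ for learning halfspaces with real weights. Charikar, Newman and Nikolov [11] summed disjoint constraints to show that discrepancy $0$ is hard to distinguish from discrepancy $\Omega(\sqrt n)$. We need a different conclusion, namely that no error value occurs with frequency above $O(1/\sqrt n)$. This is a derandomized Littlewood–Offord–Erdős bound [12]. The general generator of Gopalan, Kane and Meka [13] has slightly superlogarithmic seed length, so we build a special one, following the small-bias construction of Naor and Naor [14].

Our algorithm rounds a linear program using Sampford's sampling design [15], whose negative dependence was established by Brändén and Jonasson [16]. The tail estimate follows the approach of Jogdeo and Samuels [17] to medians.

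## III. Local Similarity Metrics

Let $N(u,v)$ be the set of common neighbors of $u$ and $v$, let $c=|N(u,v)|$, and let $d(u)$ be the degree of $u$. Table I lists the nine metrics of [1]. Each is positive when $c>0$ and is taken to be zero when $c=0$.

The last column is used in Section V. It gives the score $\phi_d(c)$ when $d(u)=d\le D$ and both $v$ and all common neighbors have degree $D$.

**Table I.** The nine local metrics.

| Metric | $\mathsf{Sim}(u,v)$ | $\phi_d(c)$ |
|---|---|---|
| Adamic-Adar (AA) | $\sum_{w\in N(u,v)}1/\log d(w)$ | $c/\log D$ |
| Resource Allocation (RA) | $\sum_{w\in N(u,v)}1/d(w)$ | $c/D$ |
| Common Neighbors (CN) | $c$ | $c$ |
| Jaccard | $c/(d(u)+d(v)-c)$ | $c/(d+D-c)$ |
| Sørensen | $2c/(d(u)+d(v))$ | $2c/(d+D)$ |
| Salton | $c/\sqrt{d(u)d(v)}$ | $c/\sqrt{dD}$ |
| Hub Promoted | $c/\min(d(u),d(v))$ | $c/d$ |
| Hub Depressed | $c/\max(d(u),d(v))$ | $c/D$ |
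| Leicht-Holme-Newman | $c/(d(u)d(v))$ | $c/(dD)$ |

## IV. The Tie-Breaking Model

### A. Attacks and Best Responses

We use the game of [1] with a single attacker type. An instance consists of:

- an observed graph $\mathcal G$ and a set $S_D$ of protected links;
- the attacker's target pair $(V_1,V_2)$ and budget $k_A\ge1$;
- the analyst's set $H_D$ of $m\ge2$ target pairs, each with a label $y_e\in\{+1,-1\}$ indicating whether it is a link of the true network;
- a rational threshold $\theta$.

Target pairs are not queried, so none is a link of $\mathcal G$. An *attack* deletes at most $k_A$ unprotected links. It is a *best response* if it minimizes $\mathsf{Sim}(V_1,V_2)$.

Each $w\in N(V_1,V_2)$ gives a *tuple* consisting of the links $(V_1,w)$ and $(V_2,w)$. The attacks analyzed in [1] have the following form.

**Definition 1.** An attack is *standard* if it deletes exactly one unprotected link from every tuple that has one, and deletes nothing else. The attacker is *strong* if $k_A=|N(V_1,V_2)|$ and no tuple has both links protected.

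A strong attacker can reach similarity zero, and doing so takes his entire budget. His best responses are therefore exactly the standard attacks.

### B. The Analyst's Objective

After the attack, the analyst predicts that $e\in H_D$ is a link if and only if $\mathsf{Sim}(e)\ge\theta$. The *accuracy* of the attack is the fraction of $H_D$ that she classifies correctly. The *0–1 loss* is her number of errors. The *exponential loss* with parameter $\beta>0$ is
$$\sum_{e\in H_D}\exp\big(-\beta y_e(\mathsf{Sim}(e)-\theta)\big).$$

The *tie-breaking problem* asks for a best response of minimum loss. The *SSE loss* is the minimum of this quantity over all $S_D$ with $|S_D|\le k_D$.

Our algorithms call the analyst's test $\mathsf{Sim}(e)\ge\theta$ as a subroutine. This convention matters only for AA, whose scores involve logarithms, and the hardness results do not need it. For a vector $x$ and an index set $A$, we write $x(A)=\sum_{i\in A}x_i$.

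## V. Complexity

**Theorem 1.** *There is an absolute constant $C$ such that, for every metric in Table I, it is NP-hard to distinguish the following cases.*

- *Yes: some best response has accuracy $1$.*
- *No: every attack, whether or not it is a best response, has accuracy at most $1/2+C/\sqrt{k_A}$.*

*This holds even when $\mathcal G$ is bipartite, $S_D=\emptyset$, the attacker is strong, all nodes of $N(V_1,V_2)$ have equal degree, and the instance has size polynomial in $k_A$.*

We first construct a system of equations whose errors cannot concentrate on one value. We then encode it in a network.

### A. Blocks of Equations

We start from the following form of the PCP theorem [18]. Consider 3CNF formulas with three distinct variables per clause and five occurrences per variable. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas (Yes) from formulas in which every assignment falsifies at least a $\delta_0$ fraction of the clauses (No). We may assume that the formula is larger than any given constant.

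We apply a standard variant of Schaefer's gadget [19]. Introduce a 0/1 variable for each literal, and impose $u+\bar u=1$ for each complementary pair. For each clause $\ell_1\vee\ell_2\vee\ell_3$, introduce four new variables and impose
$$\bar\ell_1+a_1+a_2=1,\qquad \ell_2+a_2+a_3=1,\qquad \bar\ell_3+a_3+a_4=1.$$
Given a truth assignment, these three equations have a solution exactly when the clause is true.

Call the resulting system $\Phi$, and let $m_0$ be its number of equations. In the Yes case, $\Phi$ is satisfiable. An assignment violating $j$ equations yields a truth assignment falsifying at most $5j$ clauses, and $m_0$ is at most four times the number of clauses. In the No case, every assignment therefore violates at least $\delta m_0$ equations, where $\delta=\delta_0/20$.

The *residual* $\rho_e$ of an equation is its left side minus its right side, so $\rho_e\in\{-1,0,1,2\}$. Each variable occurs in at most six equations, so each equation shares variables with at most 15 others.

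For an integer $s\ge1$, a *block of scale $s$* consists of $\lceil s/m_0\rceil$ disjoint copies of $\Phi$. It has $m_s\in[s,s+m_0]$ equations. Greedily color these with 16 colors so that equations of the same color share no variable. Cut the color classes into *groups* of at most $s$ equations, using at most $m_s/s+16\le17m_s/s$ groups. Add empty groups until the number of groups is a power of two, at most $34m_s/s$.

A random seed of $O(\log(s+m_0))$ bits selects a uniform group $\Gamma$ and, independently, uniform 4-wise independent signs $\epsilon_e\in\{\pm1\}$ for its equations [20]. For a fixed assignment, the *value* of the block is
$$Y=\sum_{e\in\Gamma}\epsilon_e\rho_e .$$

Put $\eta=\delta/68$, and call a group *good* if at least $\eta s$ of its equations are violated. In the No case, a group has at least $2\eta s$ violated equations on average and never more than $s$. Hence $\Gamma$ is good with probability at least $\eta$. Conditioned on any good $\Gamma$, the quantity $U=\sum_{e\in\Gamma}\rho_e^2$ satisfies
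$$\eta s\le U\le4s,\qquad \mathbb E Y^2=U,\qquad \mathbb EY^4\le3U^2. \tag{1}$$

### B. Spreading the Residuals

**Proposition 1.** *From $\Phi$ one can construct, in deterministic polynomial time, a list of $M$ equations $x(A_j)=t_j$ in $n=\Theta(m_0^2)$ Boolean variables, with integers $0\le t_j\le|A_j|$, such that the following hold for an absolute constant $C_0$.*

1. *In the Yes case, some $x$ satisfies every equation.*
2. *In the No case, for every $x\in\{0,1\}^n$ and every integer $z$, at most $C_0M/\sqrt n$ of the residuals $R_j(x)=x(A_j)-t_j$ equal $z$.*

*Proof.* A *tower of height $h$* consists of disjoint blocks of scales $1,2,4,\dots,2^h$. Its seed contains a single block seed, of which each block reads a prefix, and further bits $\zeta_0,\dots,\zeta_h\in\{0,1\}$. The *active* equations are those in the selected groups of the blocks with $\zeta_j=1$. The value of the tower is $Z=\sum_j\zeta_jY_j$, where $Y_j$ is the value of the block of scale $2^j$.

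Let $K=\lceil2\log_2m_0\rceil$ and $\kappa=\eta^2/168$. Fix an integer constant $r$ with $(1-3\kappa/16)^{r/2}\le1/2$. Take $r$ disjoint towers of each height $K,K-1,\dots,0$, listed in this order. The number of variables is $\Omega(2^K)$ and satisfies
$$n\le3r\sum_{h=0}^K\sum_{j=0}^h(2^j+m_0)=O(2^K).$$

Pad all tower seeds to a common even length $b=O(K)$. There is an explicit constant-degree regular multigraph on $\{0,1\}^b$ whose transition operator $P$ has norm at most $1/2$ on functions of mean zero. A fixed power of the Margulis expander has this property [21]. Let the tower seeds $\omega_1,\omega_2,\dots$ be the successive vertices of a random walk on this graph, started at a uniform vertex. Also give tower $i$ an independent uniform sign $\xi_i$.

Now add up, over all towers $i$, the active equations $e$ with $\xi_i\epsilon_e=+1$. They share no variables, so their sum has the form $x(A)=t$ with $0\le t\le|A|$. The experiment has $2^{O(K)}$ equally likely outcomes, and we list one equation for each. Copying a solution of $\Phi$ into every block proves the first claim.

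For the second claim, fix $x$ in the No case. The residual of the random equation is
$$R=\tfrac12\sum_{e\text{ active}}\rho_e+\tfrac12\sum_i\xi_iZ_i. \tag{2}$$
The first sum does not depend on $\xi$. Averaging over $\xi$ gives, for every real $\alpha$,
$$\big|\mathbb E\,e^{2\pi\mathrm i\alpha R}\big|\le\mathbb E\prod_i|\cos(\pi\alpha Z_i)|. \tag{3}$$
Let $\tau$ be the distance from $\alpha$ to $\frac12\mathbb Z$, and suppose $\tau>0$. We bound (3) in three steps.

*One block.* Let $s$ be the largest power of two not exceeding $\max\{1,(20\tau)^{-2}\}$. We claim that a block of scale $s$ satisfies
$$\mathbb E\sin^2(\pi\alpha Y)\ge\kappa. \tag{4}$$
Condition on a good group.

If $\tau>1/20$, then $s=1$ and $|Y|\in\{1,2\}$. Since $\sin^2a\ge\frac14\sin^22a$ and $\tau\le1/4$,
$$\sin^2(\pi\alpha Y)\ge\tfrac14\sin^2(2\pi\tau)\ge4\tau^2>1/100.$$

If $\tau\le1/20$, then $1/800<s\tau^2\le1/400$. With $u=2\pi\tau$, (1) gives $\eta/21\le u^2U\le1/2$. As $Y$ is an integer, $\sin^2(2\pi\alpha Y)=\sin^2(uY)$. Using $\sin^2a\ge a^2-a^4/3$, we get
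$$\mathbb E\sin^2(\pi\alpha Y)\ge\tfrac14\mathbb E\sin^2(uY)\ge\tfrac14(u^2U-u^4U^2)\ge\eta/168.$$
The group is good with probability at least $\eta$, so (4) follows in both cases.

*One tower.* If $2^h\ge\tau^{-2}$, a tower of height $h$ contains a block of scale $s$. For all real $a,a'$ we have $|\sin a'|\le|\sin a|+|\sin(a+a')|$, and hence
$$\tfrac12\big(\sin^2a+\sin^2(a+a')\big)\ge\tfrac14\sin^2a'.$$
Averaging first over the bit $\zeta_j$ of that block gives $\mathbb E\sin^2(\pi\alpha Z)\ge\kappa/4$. Thus $f=|\cos(\pi\alpha Z)|$, viewed as a function of the tower seed, satisfies $0\le f\le1$ and $\mathbb Ef^2\le1-\kappa/4$.

*The walk.* Take $L^2$ norms under the uniform measure. For such an $f$ and any real function $g$, the spectral bound and Cauchy–Schwarz give
$$\|P(fg)\|^2\le\tfrac14\|fg\|^2+\tfrac34(\mathbb Efg)^2\le(1-3\kappa/16)\|g\|^2 .$$
Suppose $\tau\ge2^{-K/2}$, and put $h=\lceil\log_2\tau^{-2}\rceil\le K$. The first $\ell=r(K-h+1)$ towers have height at least $h$. Bounding the other factors by $1$, the right side of (3) is at most
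$$\mathbb E\big[P(f_1P(f_2\cdots P(f_\ell)\cdots))\big]\le(1-3\kappa/16)^{\ell/2}\le2^{-(K-h+1)}\le2^{-K}\tau^{-2}.$$

Since $R$ is an integer, Fourier inversion now yields
$$\Pr[R=z]\le\int_0^1\big|\mathbb Ee^{2\pi\mathrm i\alpha R}\big|\,d\alpha\le4\int_0^{1/4}\min\{1,2^{-K}\tau^{-2}\}\,d\tau\le8\cdot2^{-K/2}.$$
This is $O(1/\sqrt n)$. ∎

### C. From Equations to Networks

*Proof of Theorem 1.* Take the list from Proposition 1, repeat it until $M\ge n^2$, and put $D=5nM$. Construct $\mathcal G$ as follows.

1. Create $V_1$, $V_2$ and $2n$ common neighbors $w_1,\dots,w_n,w'_1,\dots,w'_n$.
2. For each equation $j$, create nodes $z_j^-$ and $z_j^+$, both adjacent to every $w_i$ with $i\in A_j$.
3. Give $z_j^-$ exactly $n-t_j$ *anchors*, and give $z_j^+$ exactly $n-t_j+1$. An anchor of a node is a new node adjacent to it and to $V_1$.
4. Attach leaves so that every anchor and every $z_j^\pm$ has degree $D$, and every $w_i$ and $w_i'$ has degree $D+1$.

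The graph is bipartite, and $d(V_1)\le2n+M(2n+1)\le D$. The analyst's targets are the pairs $(V_1,z_j^+)$, labeled $+1$, and the pairs $(V_1,z_j^-)$, labeled $-1$. Set $S_D=\emptyset$ and $k_A=2n$.

Let $d^*$ be $n$ plus the total number of anchors. By Table I, $\phi_{d^*}(n+1)-\phi_{d^*}(n)\ge D^{-2}$. Choose a rational $\theta$ within $D^{-2}/4$ of the midpoint of these two scores. This requires only $O(\log D)$ bits of precision.

First, suppose that $x$ satisfies all equations. Consider the standard attack that keeps $w_i$ adjacent to $V_1$ when $x_i=1$ and keeps $w_i'$ adjacent to $V_1$ when $x_i=0$. The other $n$ common neighbors stay adjacent to $V_2$. This attack is a best response. Afterwards, $V_1$ has degree $d^*$ and every $w_i$ has degree $D$. Every negative target has score $\phi_{d^*}(n)$, and every positive target has score $\phi_{d^*}(n+1)$. All predictions are correct, and each score is at least $D^{-2}/4$ away from $\theta$.

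Second, consider any attack in the No case. Let $d$ be the resulting degree of $V_1$, and let $x_i=1$ exactly when $(V_1,w_i)$ survives. Call $j$ *touched* if a deleted link is incident to $z_j^-$, to $z_j^+$, or to one of their anchors. Each link touches at most one index, so at most $2n$ indices are touched.

For an untouched $j$, the two targets have $n+R_j(x)$ and $n+R_j(x)+1$ common neighbors, respectively. We claim that such a target with $c$ common neighbors has score in $[\phi_d(c-1),\phi_d(c+1)]$.

For the seven metrics other than AA and RA, the score is exactly $\phi_d(c)$. For AA and RA, the anchors still have degree $D$, and each $w_i$ has some degree $D'\in[D-2n,D+1]$. The contribution of $w_i$, divided by that of a node of degree $D$, lies between $1$ and $D/D'$. This ratio differs from $1$ by at most $4n/D$. The deviations add up to at most $4n^2/D<1$, which proves the claim.

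Consequently, both targets of an untouched $j$ can be correct only if
$$\phi_d(n+R_j(x)-1)<\theta\le\phi_d(n+R_j(x)+2).$$
The function $\phi_d$ is the same for all $j$ and is strictly increasing on $[-1,2n+2]$. At most three integer values of $R_j(x)$ satisfy this condition. By Proposition 1, the accuracy is at most
$$\frac12+\frac12\left(\frac{2n}M+\frac{3C_0}{\sqrt n}\right)\le\frac12+\frac C{\sqrt{k_A}}$$
for a suitable constant $C$. ∎

**Corollary 1.** *For every metric in Table I and every defense budget $k_D$, it is NP-hard to approximate either the optimal tie-breaking loss or the SSE loss:*

1. *within any finite factor, for the 0–1 loss;*
2. *within a factor $2^{\nu^a}$ on graphs with $\nu$ nodes, for any fixed integer $a\ge1$, for the exponential loss with $\beta$ part of the input.*

*Proof.* In the Yes case, the analyst may choose $S_D=\emptyset$. In the No case, protecting links only shrinks the set of attacks. Both quantities therefore inherit the gap of Theorem 1. The 0–1 loss is either $0$ or at least $(1/2-C/\sqrt{k_A})m$.

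For the exponential loss, take $\beta=8\nu^{a+2}$. Since $D,m\le\nu$, the loss in the Yes case is at most $me^{-2\nu^a}\le e^{-\nu^a}$. In the No case, a single error contributes at least $1$. ∎

### D. The Exponential Loss with Fixed Parameters

For the last six metrics of Table I, all scores lie in $[0,1]$, so every best response is an $e^\beta$-approximation. For CN, the problem remains very hard even when $\beta$ and $\theta$ are constants.

**Theorem 2.** *Fix rationals $\beta>0$ and $\theta$. There is $c_\beta>0$ such that, for CN with the exponential loss, the tie-breaking problem is NP-hard to approximate within $\exp(c_\beta\sqrt{k_A\log m})$. This holds with a strong attacker, $S_D=\emptyset$, and all labels equal to $-1$.*

*Proof.* Take $K=\lceil\log_2m_0\rceil$ disjoint blocks of scale $m_0$. Give them a common seed and independent uniform signs $\xi_1,\dots,\xi_K$. Add up the equations $e$ of the selected groups with $\xi_i\epsilon_e=+1$, and list all outcomes. This gives $M=m_0^{O(1)}$ equations $x(A_j)=t_j$ in $n\le3Km_0$ variables. They have a common solution in the Yes case.

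In the No case, fix $x$. Conditioned on a good group, Hölder's inequality and (1) give
$$\mathbb E|Y_i|\ge(\mathbb EY_i^2)^{3/2}(\mathbb EY_i^4)^{-1/2}\ge\sqrt{\eta m_0/3}.$$
Hence some seed has $\sum_i|Y_i|\ge K\eta\sqrt{\eta m_0/3}$. For this seed, choose $\xi$ with $\xi_iY_i=|Y_i|$. As in (2), the residuals for $\xi$ and $-\xi$ differ by $\sum_i|Y_i|$. Thus $\max_j|R_j(x)|=\Omega(K\sqrt{m_0})$.

Create $V_1$, $V_2$ and common neighbors $w_1,\dots,w_n$, and set $k_A=n$. For each $j$, create a node $z_j$ adjacent to:

- every $w_i$ with $i\in A_j$;
- $n-t_j$ new neighbors of $V_1$;
- $n-|A_j|+t_j$ new neighbors of $V_2$.

The targets are the $m=2M$ pairs $(V_1,z_j)$ and $(V_2,z_j)$. Best responses correspond to vectors $x\in\{0,1\}^n$, where $x_i=1$ means that $(V_1,w_i)$ survives. The two scores for $z_j$ are $n+R_j(x)$ and $n-R_j(x)$, so the loss is
$$2e^{\beta(n-\theta)}\sum_j\cosh(\beta R_j(x)).$$
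The optima in the two cases differ by a factor of at least $e^{\Omega(\beta K\sqrt{m_0})}/(2M)$. The theorem follows because $\log M=O(K)$ and $\sqrt{k_A\log m}=O(K\sqrt{m_0})$. ∎

## VI. Solution Approach

We now match these lower bounds. The plan is to express correct predictions as linear constraints and to round a fractional solution. Most metrics depend on the degrees of $V_1$ and $V_2$, so the rounding must preserve these degrees exactly.

### A. Predictions as Constraints

Let $W$ be the set of common neighbors of $V_1$ and $V_2$ whose two tuple links are unprotected. In this section $n=|W|$, and $n\le k_A$ whenever a standard attack exists. Standard attacks correspond to vectors $x\in\{0,1\}^W$, where $x_w=1$ means that $w$ stays adjacent to $V_1$. We call $x(W)$ the *level* of the attack.

A *count constraint* has the form $x(A)\ge t$ or $x(A)\le t$, where $t$ is an integer and $A$ may be empty. A *parity constraint* has the form $x_u=x_w$ or $x_u+x_w=1$. Call an instance *unweighted* if the metric is neither AA nor RA, or if all nodes of $W$ have equal degree.

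**Proposition 2.** *Standard attacks of the same level give the same value of $\mathsf{Sim}(V_1,V_2)$. In an unweighted instance and at a fixed level, the correctness of each target pair is equivalent to one count or parity constraint, computable in polynomial time.*

*Proof.* The level determines every degree after the attack. The remaining common neighbors of $V_1$ and $V_2$ are those whose tuples are fully protected. This proves the first statement, and shows that a target equal to $(V_1,V_2)$ has a constant score.

Consider a target $(V_1,v)$ with $v\ne V_2$. It is not an observed link, so $v\notin N(V_1,V_2)$ and the neighborhood of $v$ is unchanged. Let $A$ be the set of neighbors of $v$ in $W$. The common neighborhood of the target consists of a fixed set and $x(A)$ nodes of $A$. In an unweighted instance, the score is a nondecreasing function of $x(A)$, which gives a count constraint. Targets $(V_2,v)$ are symmetric.

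Now consider a target $(u,v)$ that avoids $V_1$ and $V_2$. Its common neighborhood can vary only in whether it contains $V_1$ or $V_2$. If at most one endpoint lies in $W$, the score depends on at most one variable, which gives a count constraint. Otherwise, $V_1$ is a common neighbor exactly when $x_u+x_v=2$, and $V_2$ exactly when $x_u+x_v=0$. Correctness then restricts $x_u+x_v$ to a subset of $\{0,1,2\}$. Every such restriction is a count or parity constraint.

In each case, the constraint is found by testing the at most $n+1$ attainable values of the relevant sum. ∎

### B. Rounding at a Fixed Level

Let $p\in[0,1]^W$ have integer sum $q$. Put $v_i=p_i(1-p_i)$, and suppose that $\sigma^2=\sum_iv_i>0$. Let $B$ have independent Bernoulli$(p_i)$ coordinates, and let $T=B(W)$. *Sampford's distribution* on vectors of level $q$ is
$$\mu_p(x)=\frac1\Lambda\Pr[B=x]\sum_ix_i(1-p_i),$$
where $\Lambda$ is the normalizing constant.

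We use two known properties. First, $\mathbb E_{\mu_p}x_i=p_i$ for every $i$ [15]. Second, $\mu_p$ is strongly Rayleigh [16], meaning that its generating polynomial has no zero with all variables in the open upper half-plane. Joint inclusion probabilities were also computed in [15]; we derive the form we need.

**Proposition 3.** *Under $\mu_p$, distinct $u,w\in W$ satisfy*
$$-\frac1{4\sigma^2}\le\mathrm{Cov}(x_u,x_w)\le0.$$
*Moreover, each $x(A)$ is distributed as a sum of $|A|$ independent Bernoulli variables and has variance at most $\sigma^2$.*

*Proof.* Put $f=(B_u-p_u)(B_w-p_w)$, $s=p_u+p_w$, $T'=T-B_u-B_w$ and $P_a=\Pr[T'=a]$. Define
$$g(a)=\mathbb E\big[(T'-q+s)\mathbf 1\{T'\ge a\}\big],$$
so that $g(a)-g(a+1)=(a-q+s)P_a$. By the definition of $\mu_p$,
$$\Lambda\,\mathrm{Cov}(x_u,x_w)=\sum_i\mathbb E\big[fB_i(1-p_i)\mathbf 1\{T=q\}\big].$$

For $i\notin\{u,w\}$, averaging over $B_i$ shows that the $i$th term equals $\mathbb E[f(B_i-p_i)\mathbf 1\{T\ge q\}]$. These terms sum to
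$$\begin{aligned}\mathbb E[f\,g(q-B_u-B_w)]&=v_uv_w\big(g(q-2)-2g(q-1)+g(q)\big)\\&=v_uv_w\big((s-2)P_{q-2}-(s-1)P_{q-1}\big).\end{aligned}$$
The terms $i=u$ and $i=w$ sum to $v_uv_w(2-s)(P_{q-2}-P_{q-1})$. Therefore
$$\mathrm{Cov}(x_u,x_w)=-v_uv_wP_{q-1}/\Lambda\le0.$$

On the event $T=q$ we have $\sum_iB_i(1-p_i)=\frac12\sum_i|B_i-p_i|\ge\sigma^2/2$. Hence
$$\Lambda\ge\frac{\sigma^2}2\Pr[T=q]\ge\frac{\sigma^2}2\big(p_u(1-p_w)+p_w(1-p_u)\big)P_{q-1}\ge\sigma^2\sqrt{v_uv_w}\,P_{q-1}.$$
Since $\sqrt{v_uv_w}\le1/4$, the lower bound on the covariance follows. Nonpositive covariances also give $\mathrm{Var}\,x(A)\le\sigma^2$.

Finally, in the generating polynomial of $\mu_p$, set the variables in $A$ equal to $z$ and let the others tend to $1$ from the upper half-plane. By Hurwitz's theorem, $\mathbb Ez^{x(A)}$ has no zero in the upper half-plane, so all its zeros are real. Its coefficients are nonnegative, so it is a product of Bernoulli generating functions. ∎

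**Proposition 4.** *Let $X$ be a sum of independent Bernoulli variables with variance at most $\sigma^2$, where $\sigma\ge2$. For every integer $t\le\mathbb EX$,*
$$\Pr[X\ge t]\ge\frac12+\frac1{20\sigma}.$$

*Proof.* Lower the success probabilities, by less than $1$ in total, until the mean is $b=\lfloor\mathbb EX\rfloor\ge t$. The new sum $X'$ is stochastically dominated by $X$ and has variance at most $S^2=\sigma^2+1$. We claim that
$$\Pr[X'>b]+\tfrac23\Pr[X'=b]\ge\tfrac12. \tag{5}$$

Hoeffding [22] proved that, with the number of trials and the mean fixed, the expectation of any function of the sum has a minimizer in which all success probabilities other than $0$ and $1$ are equal. After an integer shift, it thus suffices to prove (5) for a binomial variable $X''$ with integer mean $b'$. The constant case is immediate. Otherwise, Jogdeo and Samuels [17] proved that
$$\Pr[X''<b']+z\Pr[X''=b']=\tfrac12\quad\text{for some }z\in(1/3,2/3),$$
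which implies (5).

An integer mean of a sum of independent Bernoulli variables is a mode [23]. By Chebyshev's inequality, the at most $4S+1$ integers within $2S$ of $b$ carry probability at least $3/4$. So $\Pr[X'=b]\ge3/(16S+4)\ge3/(20\sigma)$. By (5),
$$\Pr[X\ge t]\ge\Pr[X'\ge b]\ge\tfrac12+\tfrac13\Pr[X'=b]\ge\tfrac12+\tfrac1{20\sigma}.\qquad∎$$

### C. Computing a Response with Optimal Accuracy

Rounding gains order $1/\sigma$ over a coin toss on count constraints and loses at most order $1/\sigma^2$ on parity constraints. The gain dominates once $\sigma$ is large. Algorithm 1 either finds a fractional solution with large $\sigma$ or confines all solutions to a ball of constant radius.

**Algorithm 1: TieRound.** For every level $q$ that minimizes $\mathsf{Sim}(V_1,V_2)$ among standard attacks, compute a candidate as follows. Skip the level if a step is infeasible, and return the most accurate candidate.

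1. Form the $m$ constraints of Proposition 2.
2. If at least $2m/3$ are parity constraints, take a vector of level $q$ satisfying all parity constraints, and move to the next level.
3. Let $\mathcal P$ be the polytope of all $p\in[0,1]^W$ that satisfy $p(W)=q$ and all $m$ constraints. Find $p'\in\mathcal P$, and let $x^0$ be a nearest 0/1 vector.
4. Find $p''\in\mathcal P$ maximizing $\|p''-x^0\|_1$, which is an affine function on $[0,1]^W$.
5. If this maximum is at most $12800$, take the most accurate vector of level $q$ within Hamming distance $12800$ of $x^0$.
6. Otherwise, put $p=(p'+p'')/2$ and take a vector of level $q$ whose accuracy is at least the expected accuracy under $\mu_p$.

**Theorem 3.** *Suppose that an unweighted instance has a standard best response of accuracy $1$. Then TieRound runs in deterministic polynomial time and returns a best response of accuracy at least*
$$\frac12+\frac1{60\sqrt{k_A}}.$$

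*Proof.* Let $x^*$ be the promised response. By Proposition 2, every candidate is a best response, and the level $q=x^*(W)$ is tried. We analyze this level, where $x^*\in\mathcal P$.

In Step 2, each connected component of the parity constraints has two solutions. A subset-sum dynamic program chooses one per component so that the total level is $q$. Such a choice exists because of $x^*$. The accuracy is at least $2/3$, which suffices.

In Step 5, the search takes polynomial time and includes $x^*$, so the accuracy is $1$.

In Step 6, the number $|p_i-x_i^0|$ lies between $|p_i''-x_i^0|/2$ and $3/4$. Hence $v_i\ge|p_i''-x_i^0|/8$, and summing gives $\sigma\ge40$. Since $p\in\mathcal P$, Propositions 3 and 4 show that each count constraint holds with probability at least $1/2+1/(20\sigma)$. For a constraint $x(A)\le t$, we apply Proposition 4 to $|A|-x(A)$.

A parity constraint on $u,w$ holds with probability
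$$p_u^2+(1-p_u)^2\pm2\,\mathrm{Cov}(x_u,x_w)\ge\frac12-\frac1{2\sigma^2},$$
where the sign is $+$ for $x_u=x_w$ and $-$ for $x_u+x_w=1$.

At least a third of the constraints are count constraints, and $40\le\sigma\le\sqrt{k_A}/2$. The expected accuracy is therefore at least
$$\frac12+\frac1{60\sigma}-\frac1{3\sigma^2}\ge\frac12+\frac1{120\sigma}\ge\frac12+\frac1{60\sqrt{k_A}}.$$

It remains to carry out Step 6 deterministically. Fix some coordinates, an index $i$ and a set $A$. Consider the probability that $B$ agrees with the fixed coordinates and has $B_i=1$, $B(W)=q$ and $B(A)=a$. It is a coefficient of a product of $n$ bivariate polynomials of constant degree, so it can be computed exactly in polynomial time. Summing over $i$ with weights $1-p_i$ and normalizing gives the conditional law of $x(A)$ under $\mu_p$. Each constraint depends on one such sum. We can thus fix the coordinates one at a time without decreasing the conditional expected accuracy. ∎

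For a strong attacker, every best response is standard. The instances of Theorem 1 are unweighted for all nine metrics, so Theorems 1 and 3 match on the same class of instances. For AA and RA with arbitrary degrees, we have a weaker guarantee.

**Proposition 5.** *For AA and RA, if some standard best response has accuracy $1$, then a best response of accuracy at least $1/3$ can be found in polynomial time.*

*Proof.* For these metrics, all standard attacks give the same value of $\mathsf{Sim}(V_1,V_2)$, so all are best responses. The score of a target containing $V_1$ or $V_2$ is monotone in $x$. Such a target is correct under the promised response, and hence also at $x=\mathbf 0$ or at $x=\mathbf 1$.

Try all levels, and consider the level of the promised response. For the other targets, the proof of Proposition 2 applies without any condition on degrees.

Suppose a target $(u,v)$ with $u,v\in W$ is correct at exactly the attainable sums $x_u+x_v=0$ and $1$. If its label is $+1$, it is correct when neither $V_1$ nor $V_2$ contributes to its score, so it is always correct. If its label is $-1$, it is correct when $V_2$ contributes. It then stays correct at $x=\mathbf 0$, where $d(V_2)$ is largest. Symmetrically, a target correct at exactly the sums $1$ and $2$ is correct at $x=\mathbf 1$.

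Every remaining constraint is vacuous, fixes variables, or is a parity constraint. The dynamic program of Step 2 finds one vector of the given level satisfying all of them. Each target is therefore correct under at least one of three attacks, and one of these has accuracy at least $1/3$. ∎

### D. Approximating the Exponential Loss

**Theorem 4.** *Fix rationals $\beta>0$ and $\theta$. For CN with the exponential loss and a strong attacker, the tie-breaking problem can be approximated in deterministic polynomial time within $\exp(C_\beta\sqrt{k_A\log m})$, for a constant $C_\beta$.*

*Proof.* Each score varies by at most $k_A$ over standard attacks. If $\log m\ge k_A$, any standard attack therefore achieves the stated ratio. Assume that $\log m<k_A$.

The score of a target avoiding $V_1$ and $V_2$ varies by at most $1$. Under any standard attack, these targets contribute at most $e^\beta\,\mathrm{OPT}$, where OPT is the minimum loss. If there are no other targets, we are done.

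For every other target $e$, the quantity $\psi_e(x)=-y_e(\mathsf{Sim}(e)-\theta)$ equals a constant plus or minus $x(A_e)$, for some $A_e\subseteq W$. By linear programming, find $p\in[0,1]^W$ minimizing $\lambda=\max_e\psi_e(p)$. Then $\mathrm{OPT}\ge e^{\beta\lambda}$.

Derandomized independent rounding [24] finds, in polynomial time, a vector $x\in\{0,1\}^W$ with $|x(A_e)-p(A_e)|=O(\sqrt{k_A\log m})$ for all of the at most $m$ sets $A_e$. Its loss is at most
$$\Big(e^\beta+m\,e^{O(\beta\sqrt{k_A\log m})}\Big)\mathrm{OPT}.$$
The theorem follows because $\log m\le\sqrt{k_A\log m}$. ∎

## VII. Conclusion

We strengthened the NP-hardness theorem of [1] to sharp bounds on approximation. For all nine local metrics, it is NP-hard to distinguish perfect prediction from accuracy $1/2+O(1/\sqrt{k_A})$, whatever the defense budget. Against a strong attacker, this bound is optimal up to the constant in the second term on all unweighted instances. These include every instance of seven of the metrics. For Common Neighbors with the exponential loss, the optimal ratio against a strong attacker is $\exp(\Theta(\sqrt{k_A\log m}))$.

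Three limitations remain. For AA and RA with unequal degrees, we place the accuracy threshold only between $1/3$ and $1/2$. Our algorithms compete with standard attacks, and do not cover an attacker who spends spare budget elsewhere in the graph. Finally, TieRound serves to locate the complexity threshold, and the exponent in its running time is far too large for practical use.
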